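# How many minimal answers can a disjunctive database with short rules have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal answers of a propositional disjunctive database over $n$ predicates form an antichain, so there are $O(2^n/\sqrt n)$ of them. We ask how close a database can come to this bound when each rule contains at most $t$ literals. Writing the maximum as $2^{n-d}$, we show that $d$ has order $n$ for $t=2$, order $n^{1/2}$ for $t=3$, order $n^{1/3}$ for $t=4$, and order $\log n$ for every $t\ge5$. The two middle estimates hold up to polylogarithmic factors. Our upper bounds on the number of answers allow arbitrary negation under the disjunctive stable model semantics. The lower bounds use positive databases, constructed probabilistically when $t\ge4$. By contrast, when classical consequences containing negative literals are also counted, the maximum number of prime implicates is $3^{n-n^{1/2+o(1)}}$ for every fixed $t\ge3$.

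## Introduction

Consider a finite set of propositional rules
$$A_1\wedge\dots\wedge A_h\wedge\lnot A_{h+1}\wedge\dots\wedge\lnot A_{h+r}\to B_1\vee\dots\vee B_k\qquad(k>0)$$
over $n$ predicates, and call $h+r+k$ the *length* of the rule displayed. An answer is a disjunction of predicates that holds in all intended models. Johnson [Jo03] gives a method that generates every minimal answer and no other answer. How large can the output of such a method be?

Without a restriction on length, every antichain of non-empty sets can be written down as a database, and Sperner's theorem [Sp28] gives the maximum $\binom n{\lfloor n/2\rfloor}$. Rules are usually short, however. The familiar examples with short rules are much smaller. For instance, the fact $P_0$ and the rules
$$P_{i-1}\to P_i\vee Q_{i,k}\qquad(1\le i\le m,\ 1\le k\le4)$$
have the $4^m\approx1.32^n$ minimal answers $P_m\vee Q_{1,k_1}\vee\dots\vee Q_{m,k_m}$.

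For models, short rules are known to give an exponential saving. Cholewiński and Truszczyński [Ch99] studied the maximum number of stable models. Lonc and Truszczyński [Lo06] bounded it by $3^{n/3}$ for length two and by $(1.6701\ldots)^n$ for length three. For consequences, the closest results known to us do not restrict length. Chandra and Markowsky [Ch78] place the maximum number of prime implicants (equivalently, prime implicates) between $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$, and Demetrovics [De79] shows that minimal keys attain Sperner's bound. We have found no earlier treatment of the question for minimal answers and short rules.

We show that the exponential saving disappears at length three, and that the behaviour changes again at lengths four and five. Write the maximum number of minimal answers for length at most $t$ as $2^{n-d_t(n)}$.

| length $t$ | $d_t(n)$ is at least | $d_t(n)$ is at most |
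|---|---|---|
| $2$ | $\Omega(n)$ | $n$ |
| $3$ | $\Omega(n^{1/2})$ | $O(n^{1/2}\log^{1/2}n)$ |
| $4$ | $\Omega(n^{1/3})$ | $O(n^{1/3}\log^6n)$ |
| $\ge5$ | $\frac12\log n-O(1)$ | $O(\log n)$ |

Thus rules of length five come within a polynomial factor of Sperner's bound. For a larger fixed length we obtain $\Omega(2^n/n)$ minimal answers. Already at length three, no algorithm lists all minimal answers in time $O((2-\varepsilon)^n)$, for any $\varepsilon>0$.

The difficulty is that every predicate counts towards $n$. Long rules can be shortened with auxiliary predicates, but each predicate set aside for this purpose costs a factor of two. To approach $2^n$, the database must compute with the same predicates that occur in its answers, and in the models that witness minimality a random half of these are unavailable. It turns out that such a model is built by a search with essentially $t-2$ alternatives per step, each available with probability $1/2$. This search is subcritical for $t=3$, critical for $t=4$ and supercritical for $t\ge5$.

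Section 1 fixes terminology, and Section 2 proves the upper bounds on the number of minimal answers. Sections 3, 4 and 5 give the constructions for lengths three, four and five. Section 6 treats prime implicates, and Section 7 lists some open questions.

## §1. Minimal answers

This section recalls the facts about minimal answers that we need, following [Jo03, §1], and states the main theorem.

**1.1 Notation.** $\mathcal L$ is a set of $n$ predicates, where $n$ is assumed large. A *$t$-database* is a set $T$ of rules over $\mathcal L$, each of length at most $t$. It is *positive* if no rule contains negation. Logarithms are to base 2.

Read classically, each rule is a clause whose negative literals come from the antecedents $A_1,\dots,A_h$. Let $\Phi$ be the set of these clauses, with tautologies omitted. For a partial truth assignment $\tau$, we form $\Phi|\tau$ by deleting the satisfied clauses and the falsified literals. Two clauses are *disjoint* if they share no predicate.

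**1.2 Definitions.** By a stable model we mean a disjunctive stable model [Pr91]. We use only two standard facts: every stable model of $T$ is a minimal model of $\Phi$, and the converse holds if $T$ is positive.

A set $\mathcal A\subseteq\mathcal L$ is an *answer* if it meets every stable model. An answer $\mathcal A$ is minimal under inclusion iff each $a\in\mathcal A$ has a *witness*, that is, a stable model $M$ with $M\cap\mathcal A=\{a\}$. Define $d_t(n)$ by letting $2^{n-d_t(n)}$ be the largest number of minimal answers of a $t$-database over $\mathcal L$.

**1.3 Theorem.**

**(a)** $d_2(n)=\Theta(n)$.

**(b)** $\Omega(\sqrt n)\le d_3(n)\le O(\sqrt{n\log n})$.

**(c)** $\Omega(n^{1/3})\le d_4(n)\le O(n^{1/3}\log^6n)$.

**(d)** $d_t(n)=\Theta(\log n)$ for every $t\ge5$.

**(e)** There is a constant $t_0$ such that $\frac12\log n-O(1)\le d_t(n)\le\log n+O(1)$ for every $t\ge t_0$.

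The same estimates hold if only positive databases are allowed.

The bound $d_2(n)\le n$ is trivial, and Sperner's theorem gives $d_t(n)\ge\frac12\log n-O(1)$. The remaining bounds are Theorems 2.5, 3.4, 4.5, 5.5 and 5.6.

We count answers by choosing $\mathcal A$ uniformly at random. Predicates outside $\mathcal A$ are called *free*.

## §2. Upper bounds

We show first that a database with many minimal answers needs large witnesses. We then show that large witnesses are unlikely to exist when $t\le4$.

Call $\mathcal A$ *large* if $|\mathcal A|\ge n/4$. A random set fails to be large with probability at most $e^{-n/8}$. The first lemma is an instance of the coding argument of Paturi, Pudlák and Zane [Pa99].

**2.1 Lemma.** The probability that $\mathcal A$ is a large minimal answer, each of whose elements has a witness of size at most $k$, is at most $2^{-n/(4k)}$.

**Proof.** Build a set by considering the predicates in random order. Call the current predicate *forced* if it is the last element of some stable model whose other elements have all been rejected. Accept it if it is forced, and otherwise toss a coin.

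Let $\mathcal A$ be as in the statement. While the process agrees with $\mathcal A$, every forced predicate lies in $\mathcal A$. For a given order, the probability of producing $\mathcal A$ is therefore $2^{F-n}$, where $F$ is the number of forced steps in the run that produces $\mathcal A$. An element of $\mathcal A$ is forced whenever it comes last in its witness, so $\mathbb EF\ge n/(4k)$. By convexity, $\mathcal A$ is produced with probability at least $2^{n/(4k)-n}$. These probabilities sum to at most 1. ∎

**2.2 Lemma.** Let $t\le4$. A large minimal answer cannot contain all the predicates of a clause of $\Phi$ that has at most one negative literal.

**Proof.** A clause with no negative literal is itself an answer of size at most 4, so no large minimal answer contains it. If the only negative literal is $\lnot a$, then a witness for $a$ would falsify the clause. ∎

**2.3 Lemma.** Let $t\in\{3,4\}$ and let $D\ge1$ be an integer. Either $\mathcal A$ is a large minimal answer with probability at most $(15/16)^D$, or there is a set $\Sigma$ of $2^{O(D)}$ partial assignments, each on $O(D)$ predicates, such that:

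**(i)** for $\sigma\in\Sigma$, each clause of $\Phi|\sigma$ has at most $t-2$ positive literals;

**(ii)** with probability at least $1-2^{-D}$, every model $M$ of $\Phi$ with $|M\cap\mathcal A|\le1$ agrees with some $\sigma\in\Sigma$.

**Proof.** Take a maximal disjoint family of clauses that have at most one negative literal. If it has at least $D$ members, Lemma 2.2 gives the first alternative. Otherwise its predicates form a set $Y$, of size at most $4D$, that meets every such clause.

Let $\tau$ be an assignment to $Y$, and call a clause of $\Phi|\tau$ *wide* if it has at least $t-1$ positive literals. A wide clause comes from a clause with at most one negative literal, which has lost a literal to $\tau$. It therefore consists of exactly $t-1$ positive literals.

Choose $E=O(D)$ with $E(7/8)^{E-1}\le2^{-5D}$. If $\Phi|\tau$ has $E$ disjoint wide clauses, discard $\tau$. A model $M$ agreeing with $\tau$ meets each of these clauses. Hence $|M\cap\mathcal A|\le1$ is possible only if at most one of them is contained in $\mathcal A$, which has probability at most $E(7/8)^{E-1}$. Summing over the discarded $\tau$ gives at most $2^{-D}$.

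For every other $\tau$, take a maximal disjoint family of wide clauses, and put into $\Sigma$ all extensions of $\tau$ to the predicates of this family. There are at most $3E$ such predicates. Each extension satisfies or shortens every wide clause. ∎

The next lemma starts from the usual branching argument for minimal models. A related inequality for clauses with two positive literals appears in [Gu26].

**2.4 Lemma.** Let each clause of a clause set $\Psi$ have at most $c$ positive literals, and let $1\le k\le n$. The probability that $\Psi$ has a minimal model $M$ with $|M|\ge k$ and $|M\cap\mathcal A|\le1$ is at most
$$(k+1)2^{-k}\quad\text{if }c=1,\qquad\qquad\sqrt{2k}\,e^{-(k-1)^2/(16n)}\quad\text{if }c=2.$$

**Proof.** A proper subset $S$ of a minimal model $M$ falsifies some clause. The first such clause has a positive literal in $M-S$. By induction, there are at most $c^k$ sets of size $k$ such that each minimal model of size at least $k$ contains one of them. Let $\mathcal E$ be the event that one of these sets has at most one element in $\mathcal A$. The bound for $c=1$ follows at once.

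For $c=2$, let $\Pr_\gamma$ be the distribution in which predicates are independently free with probability $(1-\gamma)/2$. Then $\Pr_\gamma(\mathcal E)\le2k(1-\gamma)^{k-1}$. For $0\le\gamma\le1/2$, the Cauchy–Schwarz inequality gives
$$\Pr(\mathcal E)^2\le\Pr\nolimits_\gamma(\mathcal E)\sum_{\mathcal A}\frac{\Pr(\mathcal A)^2}{\Pr_\gamma(\mathcal A)}=\Pr\nolimits_\gamma(\mathcal E)\,(1-\gamma^2)^{-n}\le2k\,e^{-\gamma(k-1)+2\gamma^2n}.$$
Take $\gamma=(k-1)/(4n)$. ∎

**2.5 Theorem.** $d_2(n)=\Omega(n)$, $d_3(n)=\Omega(n^{1/2})$ and $d_4(n)=\Omega(n^{1/3})$.

**Proof.** It suffices to bound the probability that $\mathcal A$ is a large minimal answer.

Let $t=2$, so that every clause has at most one negative literal. If there are at least $n/25$ disjoint clauses, Lemma 2.2 bounds the probability by $(3/4)^{n/25}$. Otherwise some set $Y$ with $|Y|<2n/25$ meets every clause. Let $\mathcal A$ be a minimal answer, and let $M$ be a witness for $a\in\mathcal A-Y$. Since $M-\{a\}$ is not a model, there is a clause $a\vee\lambda$, where $\lambda$ is a literal over $Y$ that is false in $M$. No other $a'\in\mathcal A-Y$ can yield the same $\lambda$, since the clause $a'\vee\lambda$ would put $a'$ in $M$. Thus $|\mathcal A|\le3|Y|<n/4$.

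Let $t\in\{3,4\}$, and put $D=\lceil n^{1/2}\rceil$ or $D=\lceil n^{1/3}\rceil$ respectively. We may assume the second alternative of Lemma 2.3. If a minimal model of $\Phi$ agrees with $\sigma$, its part outside the domain of $\sigma$ is a minimal model of $\Phi|\sigma$.

Apply Lemma 2.4 to each $\Phi|\sigma$, with $k=\lceil Cn^{1/2}\rceil$ or $k=\lceil Cn^{2/3}\rceil$ respectively. For a large enough constant $C$, the resulting bounds sum to at most $2^{-D}$ over $\Sigma$. So, except with probability $2^{1-D}$, all witnesses have size at most $k+O(D)=O(n/D)$. Lemma 2.1 now bounds the probability by $2^{-\Omega(D)}$. ∎

## §3. Rules of length three

All three constructions have the same outline. The database asserts that one of several counts exceeds its threshold. If every count equals its threshold at $\mathcal A$, and freeing any element of $\mathcal A$ raises some count, then $\mathcal A$ yields a minimal answer.

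**3.1 Definition.** Split $\mathcal L$ into a set $X$ and a set of *control predicates*, one of which is named FALSE. A model *avoids* $\mathcal B\subseteq X$ if it is disjoint from $\mathcal B\cup\{\mathrm{FALSE}\}$. A set $\mathcal A\subseteq X$ is *critical* for a positive database if no model avoids $\mathcal A$, but for each $a\in\mathcal A$ some model avoids $\mathcal A-\{a\}$.

In Sections 3–5 the random set $\mathcal A$ is a uniform subset of $X$.

**3.2 Lemma.** Let $T_\theta$ ($\theta\in\Theta$) be positive $t$-databases over $\mathcal L$. Suppose that at least half of the subsets of $X$ are critical for at least one $T_\theta$. Then some $T_\theta$ has at least $2^{|X|-1}/|\Theta|$ minimal answers, and so
$$d_t(n)\le n-|X|+\log|\Theta|+1.$$

**Proof.** If $\mathcal A$ is critical, then $\mathcal A\cup\{\mathrm{FALSE}\}$ is an answer, and every answer contained in it contains $\mathcal A$. Distinct critical sets thus give distinct minimal answers. Now apply the pigeonhole principle. ∎

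**3.3 Control conditions.** Suppose that a condition on some control predicates has a Boolean circuit with $s$ gates. It can be imposed on the models not containing FALSE by Tseitin's encoding [Ts68], using $O(s)$ further control predicates and rules of length at most three:

- a gate $R=P\wedge Q$ becomes $P\wedge Q\to R$, $R\to P$ and $R\to Q$;
- a gate $R=\lnot P$ becomes $P\vee R$ and $P\wedge R\to\mathrm{FALSE}$;
- the output is asserted as a fact.

The following proof adapts the standard block construction of depth-three circuits for threshold functions (see [Gu24]).

**3.4 Theorem.** $d_3(n)=O(\sqrt{n\log n})$.

**Proof.** Let $b=\lceil\sqrt{n\log n}\rceil$, and reserve $Cb$ control predicates for a large constant $C$. Divide the remaining set $X$ into blocks $X_1,\dots,X_m$ of size $b$, the last possibly smaller. Let $x_{j,i}$ be the $i$th element of $X_j$.

For $\theta\in\{0,\dots,b\}^m$, the database $T_\theta$ has control predicates $g_j$ and $u_i$, and the rules
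$$g_j\wedge u_i\to x_{j,i}.$$
Its control condition says that exactly one $g_j$ is true and that, for this $j$, more than $\theta_j$ of $u_1,\dots,u_{|X_j|}$ are true. This needs $O(b+m\log b)=O(b)$ gates.

Some model avoids $\mathcal B$ iff $|X_j-\mathcal B|>\theta_j$ for some $j$. Hence every $\mathcal A$ is critical for the database with $\theta_j=|X_j-\mathcal A|$. Since $\log|\Theta|=m\log(b+1)=O(b)$, Lemma 3.2 applies. ∎

## §4. Rules of length four

To match Theorem 2.5 we need witnesses with about $n^{2/3}$ elements, using only about $n^{1/3}$ control predicates. We replace the question "is $x_{j,i}$ free?" by the question whether a certain long walk exists through free predicates. The walk is generated by rules $x\wedge x'\to y\vee y'$, and the control predicates see only its two ends.

Critical percolation is used for a different purpose, also with exponent $1/3$, in [Be05]. The hashing in Lemma 4.4 is the isolation technique of [Va86].

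**4.1 Definitions.** Let $W=2^h$ be the least power of two with $W^3\ge n$. Let $\ell$ be the largest even integer not exceeding $W/h^2$.

**(a)** A *layer* consists of $W$ predicates, indexed by the $h$-bit strings. A *class* is a list of $\ell/2$ layers. An *address tree* has a node for each non-empty bit string $v$ of length at most $h$, and this node consists of $4h$ predicates $y_{v,1},\dots,y_{v,4h}$. A *strip* consists of $h^2$ classes and four address trees, so it has $\Theta(W^2)$ predicates.

**(b)** Reserve $CWh^6$ control predicates for a large constant $C$. From the remaining set $X$ form as many disjoint strips as possible; there are $O(W)$ of them. The address predicates and the predicates left over are called *plain*. Divide them into $O(Wh)$ blocks of size $W$, the last possibly smaller.

**(c)** Each unordered pair of classes determines a *track* $V_1,\dots,V_\ell$, which takes layers alternately from the two classes. For each track, each $j\ge5$ and each $(x,x')\in V_{j-1}\times V_{j-4}$, choose a two-element set $F_j(x,x')\subseteq V_j$ uniformly and independently. The same choices are used in all strips.

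**(d)** A *walk* is a sequence $z\in V_1\times\dots\times V_\ell$ with
$$z_j\in F_j(z_{j-1},z_{j-4})\qquad(5\le j\le\ell).$$
Its *signature* is the string of $8h$ bits that indexes its first four and last four entries.

**(e)** Given a track in a strip, let $o_j=|V_j-\mathcal A|$ and $\rho_j=2o_j/W$. Call $\mathcal A$ *regular* if every address node contains a free predicate and, in every track of every strip, the product of the $\rho_j$ over any interval lies in $[1/2,2]$. In particular $W/4\le o_j\le W$.

**4.2 Lemma.** $\mathcal A$ is regular with probability $1-o(1)$.

**Proof.** Each of the $O(W^2)$ address nodes is contained in $\mathcal A$ with probability $W^{-4}$.

Put $\xi_j=\rho_j-1$. By Hoeffding's inequality, $\xi_j^2>10(\ln W)/W$ has probability at most $2W^{-5}$, and there are $O(W^2)$ layers. By the same inequality, the sum of the $\xi_j$ over a given interval exceeds $1/2$ in absolute value with probability at most $2e^{-W/(8\ell)}\le2e^{-h^2/8}$. There are only polynomially many intervals.

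Outside these events, $|\ln\rho_j-\xi_j|\le\xi_j^2$. On each interval we then have $|\sum\ln\rho_j|\le\frac12+10\ell(\ln W)/W<\ln2$. ∎

**4.3 Lemma.** There is a constant $c>0$ with the following property. Fix a regular $\mathcal A$, a track in a strip, and $a\in\mathcal A\cap V_p$. With probability at least $c$ over the choice of the $F_j$:

**(i)** at most $W^4/c$ walks are disjoint from $\mathcal A$;

**(ii)** at least $W^3/128$ signatures belong to a walk disjoint from $\mathcal A-\{a\}$, but to no walk disjoint from $\mathcal A$.

**Proof.** Let $\Omega$ be the set of sequences in $V_1\times\dots\times V_\ell$ whose entries are all free. Let $\Omega_a$ be the set of those whose $p$th entry is $a$ and whose other entries are free. Let $N$ and $N_a$ count the walks in these two sets. A given sequence is a walk with probability $(2/W)^{\ell-4}$, so
$$\mu:=\mathbb EN=(W/2)^4\prod_j\rho_j\in[W^4/32,\,W^4/8],\qquad\mu_a:=\mathbb EN_a=\mu/o_p\ge W^3/32.$$

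Condition on a particular $z\in\Omega_a$ being a walk. For $z'\in\Omega\cup\Omega_a$, let $I=\{j:z'_j=z_j\}$. Call $j\in I$ *inherited* if $j-1$ and $j-4$ both lie in $I$, and *fresh* otherwise. The requirements $z'_j\in F_j(z'_{j-1},z'_{j-4})$ are conditionally independent. Each holds with probability 1 if $j$ is inherited, and otherwise with probability $2/W$ or $1/(W-1)\le2/W$.

At most $\prod_{j\notin I}o_j$ sequences $z'$ have agreement set $I$. The conditional expected number of walks among them is therefore at most $\mu\,w(I)$, where
$$w(I)=\prod_{j\text{ fresh}}\frac1{o_j}\ \prod_{j\text{ inherited}}\frac1{\rho_j}.$$
Let $J$ consist of the first four and last four positions. We claim that
$$\sum_{I\ni p}w(I)=O(W^{-1}),\qquad\qquad\sum_{J\subseteq I\subsetneq\{1,\dots,\ell\}}w(I)=o(W^{-4}).\tag{1}$$

Split $I$ into maximal runs of consecutive positions. A *piece* is a run together with the gap preceding it, and its *shape* is the pair of their lengths. The sequence of shapes determines $I$. A run is *long* if its length is at least 4. A gap is *long* if its length is at least 3, or if it is the first gap (which may be empty).

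The first position of a run is fresh, and so is the fourth if it exists. After a long gap the second and third are fresh as well. All later positions are inherited. By regularity, the inherited positions of a run contribute a factor of at most 8, and each fresh position contributes at most $q=4/W$. Summing over the possible shapes of one piece gives the following bounds.

| gap | run | total weight at most |
|---|---|---|
| long | short | $24\ell q$ |
| long | long | $8\ell^2q^4$ |
| short | short | $48q$ |
| short | long | $16\ell q^2$ |

The last three entries are $O(1/W)$. The sum $\varepsilon$ of all four is $O(h^{-2})=o(1)$.

For the first sum in (1), suppose that there are $r$ pieces and that $p$ lies in the $i$th run. Once the earlier pieces are fixed, at most nine shapes from the first row of the table put $p$ in this run. The $i$th piece therefore contributes $O(1/W)$, and the sum is at most $O(1/W)\sum_{r\ge1}r\varepsilon^{r-1}$.

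In the second sum there are at least two pieces. The first has an empty gap and a long run. Its length is determined by the other shapes, because the last run ends at $\ell$. The sum is thus at most $8q^4\sum_{r\ge2}\varepsilon^{r-1}$. This proves (1).

The first estimate gives $\mathbb EN_a^2\le\mu_a\cdot O(\mu/W)=O(\mu_a^2)$. By the Paley–Zygmund inequality, $N_a\ge\mu_a/2$ with probability at least $3c$, for some constant $c>0$.

By the second estimate, the expected number of walks in $\Omega_a$ that share their signature with another walk in $\Omega\cup\Omega_a$ is $o(\mu_a)$. This number exceeds $\mu_a/4$ with probability at most $c$. Finally, $N>W^4/c$ has probability at most $c$. So with probability at least $c$, (i) holds and at least $\mu_a/4\ge W^3/128$ walks in $\Omega_a$ have unshared signatures, which gives (ii). ∎

Let $2^s$ be the least power of two with $2^s\ge4W^4/c$. For each track $\pi$, choose $W$ independent uniformly random affine maps $H:\mathbb F_2^{8h}\to\mathbb F_2^s$. Each pair $(\pi,H)$ is a *test*. A strip *passes* this test at $\mathcal B$ if its track $\pi$ has a walk that is disjoint from $\mathcal B$ and whose signature is sent to 0 by $H$. There are $O(Wh^4)$ tests.

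**4.4 Lemma.** The sets $F_j(x,x')$ and the maps $H$ can be fixed so that at least half of all $\mathcal A\subseteq X$ are regular and have the following property. For each non-plain $a\in\mathcal A$, there is a test that the strip of $a$ fails at $\mathcal A$ and passes at $\mathcal A-\{a\}$.

**Proof.** Fix a regular $\mathcal A$, a non-plain $a\in\mathcal A$ and a track containing $a$. Suppose that (i) and (ii) of Lemma 4.3 hold. Let $U$ be the set of signatures of the walks in (i), and let $U'$ consist of $W^3/128$ signatures as in (ii).

The values of a random affine map are uniform and pairwise independent. Hence $H$ sends some element of $U'$, and no other element of $U\cup U'$, to 0 with probability at least
$$|U'|\,2^{-s}\bigl(1-|U\cup U'|\,2^{-s}\bigr)=\Omega(1/W).$$
Since the track has $W$ tests, it supplies a suitable one with probability bounded below by a positive constant.

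The predicate $a$ lies in $h^2-1$ tracks, whose random choices are independent. They all fail with probability $e^{-\Omega(h^2)}=o(1/n)$. Sum over $a$, use Lemma 4.2, and average over $\mathcal A$. ∎

**4.5 Theorem.** $d_4(n)=O(n^{1/3}\log^6n)$.

**Proof.** Fix the choices given by Lemma 4.4. A *case* $\kappa$ is either a block of plain predicates or a test. For a block, let $f_\kappa(\mathcal B)$ count its elements outside $\mathcal B$. For a test, let $f_\kappa(\mathcal B)$ count the strips that pass it at $\mathcal B$. If $\mathcal A$ is as in Lemma 4.4, then each $a\in\mathcal A$ has a case with $f_\kappa(\mathcal A-\{a\})>f_\kappa(\mathcal A)$.

Let $\Theta$ be the set of possible vectors $(f_\kappa(\mathcal A))_\kappa$, so that $\log|\Theta|=O(Wh^5)$. For the blocks, $T_\theta$ has the rules of Theorem 3.4. It also has a control predicate $g_\pi$ for each track, and the following rules in each strip.

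1. In each track, the rule $x\wedge x'\to y\vee y'$ whenever $F_j(x,x')=\{y,y'\}$.
2. In each address tree, the rules $c_{1,\beta,k}\to y_{\beta,k}$ and $c_{i+1,\beta,k}\wedge y_{v,k'}\to y_{v\beta,k}$, for $1\le|v|=i<h$, $\beta\in\{0,1\}$ and $k,k'\le4h$. Each tree has its own control predicates $c_{i,\beta,k}$.
3. For $j\le4$, the rule $g_\pi\wedge y_{v,k}\to x$. Here $v$ is a leaf of the $j$th address tree, and $x$ has index $v$ in layer $V_j$ of $\pi$.
4. For $j>\ell-4$ and $i\le h$, the rule $g_\pi\wedge x\to e_{j,i,\beta}$. Here $x$ lies in layer $V_j$ of $\pi$, and $\beta$ is the $i$th bit of its index. Each strip has its own control predicates $e_{j,i,\beta}$.

The control condition selects exactly one case $\kappa$. If $\kappa$ is a block, it imposes the condition of Theorem 3.4 and makes all $g_\pi$ and all $c_{i,\beta,k}$ false. If $\kappa=(\pi,H)$, it requires the following.

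- Among the predicates $g$ belonging to tracks and blocks, exactly $g_\pi$ is true.
- More than $\theta_\kappa$ strips are marked *active*. In the other strips all $c_{i,\beta,k}$ are false.
- In an active strip, exactly one $c_{i,\beta,k}$ is true for each tree and each $i$, and exactly one $e_{j,i,\beta}$ is true for each $j$ and $i$. The $8h$ bits $\beta$ so specified form a string that $H$ sends to 0.

The threshold and the map $H$ are described by $O(h^2)$ bits. These bits and the $g_\pi$ can be computed from the selected case with $O(Wh^6)$ gates. Each strip needs $O(h^2)$ further gates, so the reserved control predicates suffice.

Let $\mathcal A$ be as in Lemma 4.4, and put $\theta_\kappa=f_\kappa(\mathcal A)$. By Lemma 3.2 it remains to show that $\mathcal A$ is critical for $T_\theta$.

Suppose that a model $M$ avoids $\mathcal A$. As in Theorem 3.4, it cannot select a block, so it selects a test $\kappa=(\pi,H)$. In each active strip, rules 2 and 3 put the four specified initial predicates into $M$. Rules 1 extend them to a walk inside $M$, and rules 4 force this walk to have the specified signature. Every active strip therefore passes at $\mathcal A$, contradicting $f_\kappa(\mathcal A)=\theta_\kappa$.

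Now let $a\in\mathcal A$, and select a case $\kappa$ with $f_\kappa(\mathcal A-\{a\})>\theta_\kappa$. If it is a block, use the model from Theorem 3.4. Its true predicates in $X$ are all plain, so each of rules 1–4 has a false antecedent.

If it is a test $(\pi,H)$, activate the strips that pass at $\mathcal A-\{a\}$. In each of them, make true one walk showing this, together with one free predicate at each node on the four corresponding address paths. Set the control predicates accordingly. The rules 1 of $\pi$ hold because we chose a walk. A rule 1 of any other track has one antecedent in each of that track's two classes, since $j-1$ and $j-4$ differ in parity. One of these classes is not used by $\pi$, so this rule also holds. The remaining rules hold by construction, and the model avoids $\mathcal A-\{a\}$. ∎

## §5. Rules of length five

With one more literal, a bounded number of control predicates suffices. We divide $X$ into boundedly many blocks, and count the free predicates of one block using the other blocks as workspace. The count must be exact, the workspace must have linear size, and a random half of it is unavailable.

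This resembles storage in a memory with defective cells [Ku74]. We borrow the representation of signals by bundles from von Neumann [Ne56], and the idea of repairing failures hierarchically from Gács [Ga86]. We first build a counter with rules of length four. The fifth literal will switch it on and off.

**5.1 Definitions.**

**(a)** A *scheme* is a positive database whose predicates are FALSE, *inputs* and *symbols*. Each symbol $P$ has a positive integer *width* $w(P)$. The rules are of two kinds.

- *Choice rules* have the form $P\to P_0\vee P_1$, where all three predicates are symbols. They form an acyclic graph, and each symbol is the antecedent of at most two of them.
- *Checking rules* have symbols as antecedents. The consequent is FALSE or a disjunction of inputs.

**(b)** Put $\delta=2^{-10}$, and fix $\Delta$ with $(1-\delta)^{(3/2)^\Delta/2}\le1/4$. The *expansion* of a scheme replaces each symbol $P$ by a *bundle* of $w(P)$ new predicates. Each checking rule is replaced by all the rules obtained by substituting a member of its bundle for each symbol.

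For each choice rule $P\to P_0\vee P_1$ and each $z$ in the bundle of $P$, attach to $z$ a complete ternary tree of depth $\Delta$, with root $z$ and new predicates at its other vertices. An internal vertex $y$ with children $y_1,y_2,y_3$ gets the rule $y\to y_1\vee y_2\vee y_3$. A leaf $y$ gets the rule $y\to z_0\vee z_1$, where $z_i$ is chosen uniformly and independently from the bundle of $P_i$. These choices are the *wiring*. The new predicates form the *workspace*, which has size $O(\sum_Pw(P))$.

**(c)** Given $\mathcal A$ and the wiring, we define the following in reverse topological order. A predicate $z$ in the bundle of $P$ is *live* if it is free and satisfies this condition: for each choice rule $P\to P_0\vee P_1$ and each reliable $P_i$, the corresponding tree has a path of free predicates from $z$ to a leaf that is wired to a live predicate of $P_i$. The symbol $P$ is *reliable* if its bundle has at least $\delta w(P)$ live predicates.

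**5.2 Lemma.**

**(a)** Let $M$ be a model of the expansion not containing FALSE. The inputs in $M$, together with the symbols whose bundles meet $M$, form a model of the scheme.

**(b)** Let a set $I$ of inputs and a set $S$ of reliable symbols together form a model of the scheme. Then the expansion has a model that consists of $I$ and free workspace predicates, and contains all live predicates of the symbols in $S$.

**(c)** For random $\mathcal A$ and random wiring, $P$ is unreliable with probability at most $e^{-\delta w(P)/4}$.

**Proof (a).** The checking rules are immediate. For a choice rule, follow true predicates down the appropriate tree.

**(b).** Start with $I$ and the live predicates of the symbols in $S$. For each such predicate and each of its choice rules, choose a consequent $P_i\in S$, and add a free path leading to a live predicate of $P_i$. All the rules are then satisfied.

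**(c).** Condition on the bundles, trees and wiring of the symbols reachable from $P$, not including $P$ itself. The events that the members of the bundle of $P$ are live are then independent.

In one tree, let $Z$ count the leaves whose paths are free below the root. This is generation $\Delta$ of a branching process with offspring mean $3/2$ and variance $3/4$. Thus $\mathbb EZ=(3/2)^\Delta$ and $\mathbb EZ^2\le2(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/8$. In that event, these leaves all miss the live predicates of a given reliable $P_i$ with probability at most $1/4$.

Each tree therefore meets its requirement with probability at least $1/16$. Each member of the bundle is then live with probability at least $\frac12\cdot16^{-2}=2\delta$, and Chernoff's bound gives the result. ∎

**5.3 The counter.** A *bit* is a pair of symbols $\beta^0,\beta^1$ with the checking rule $\beta^0\wedge\beta^1\to\mathrm{FALSE}$. A *register* is a list of bits with the choice rules $\beta_i^\epsilon\to\beta_{i+1}^0\vee\beta_{i+1}^1$ for $\epsilon=0,1$. It is *started* in a model if a symbol of its first bit is true. If the model does not contain FALSE, each bit of a started register has exactly one value.

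A condition on the bits can be imposed by appending one bit for each gate of a circuit. Checking rules of length at most four exclude the incorrect rows of each truth table, and exclude the output 0.

Fix a large constant $b_0$. A *counter* on $b$ inputs is defined recursively. It has a register, part of which holds a binary number $N$, called its *claim*.

If $b\le b_0$, the register has a bit $u_x$ for each input $x$. We add the rules $u_x^1\to x$ and impose $N=\sum_xu_x$.

If $b>b_0$, divide the inputs as evenly as possible into $q=\lceil\sqrt b\rceil$ groups, whose sizes then lie between $\sqrt b/2$ and $q$. Each group has its own counter, called a *child*. The parent counts two of the groups itself and relies on the children for the rest. Its register holds bits $e_i$ and numbers $N_i$ for $i\le q$, and bits $r_{s,i}$ and $u_{s,p}$ for $s\in\{1,2\}$ and $i,p\le q$. We impose the following conditions.

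- For each $i$, exactly one of $e_i,r_{1,i},r_{2,i}$ is 1.
- For each $s$, exactly one $r_{s,i}$ is 1, and $u_{s,p}=0$ whenever $p$ exceeds the size of that group $i$.
- $N=\sum_ie_iN_i+\sum_{s,p}u_{s,p}$.

These conditions need $O(\sqrt b\log b)$ gates. We also add the following rules.

- A choice rule leads from $e_i^1$ to the two symbols of the first bit of child $i$.
- Checking rules forbid a bit of $N_i$ and the corresponding bit of the claim of child $i$ from having opposite values.
- The rules $r_{s,i}^1\wedge u_{s,p}^1\to x_{i,p}$ are included, where $x_{i,p}$ is the $p$th input of group $i$.

In both cases the symbols of the counter's own register have width $\lceil C\log(2b)\rceil$. The register has $O(b^2)$ symbols. By Lemma 5.2(c) we may therefore choose $C$, independently of $b_0$, so that they are all reliable except with probability at most $b^{-4}/2$.

Call a counter *good* if the symbols of its own register are all reliable and at most two of its children are not good.

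**5.4 Lemma.** For sufficiently large fixed $b_0$, a counter on $b$ inputs has the following properties.

**(a)** In a model of its scheme that does not contain FALSE and in which its register is started, at least $N$ inputs are true.

**(b)** If it is good, then for each set $I$ of inputs its scheme has a model, consisting of $I$ and reliable symbols, in which its register is started and $N=|I|$.

**(c)** It is good with probability at least $1-b^{-4}$.

**(d)** Its expansion has $O(b)$ workspace predicates. The registers of those constituent counters that have more than $b_0$ inputs account for at most $b/4$ of them.

**Proof.** Parts (a)–(c) are proved by induction, and are immediate for $b\le b_0$.

**(a).** If $e_i=1$, then child $i$ is started and has claim $N_i$, so its group has at least $N_i$ true inputs. The group with $r_{s,i}=1$ has at least $\sum_pu_{s,p}$ true inputs. No group is counted twice.

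**(b).** Choose two groups that include those of all the children that are not good. Count their members of $I$ using the bits $r_{s,i}$ and $u_{s,p}$. Leave all symbols of these two children, and of their descendants, false. Apply the induction hypothesis to the other children.

**(c).** Whether a child is good depends only on its own workspace and wiring, so these events are independent for different children. The probability of failure is at most
$$\tfrac12b^{-4}+\binom q3(\sqrt b/2)^{-12}=\tfrac12b^{-4}+O(b^{-9/2})\le b^{-4}.$$

**(d).** The register of a counter with $b'>b_0$ inputs uses $O(\sqrt{b'}\log^2b')=O(b'^{3/4})$ workspace predicates, where the constant is independent of $b_0$. Share this cost equally among its inputs. The sizes of the successive counters containing a given input at least double, so each input is charged $O(b_0^{-1/4})\le1/4$ in total. The counters with at most $b_0$ inputs have disjoint inputs and bounded size, so they use $O(b)$ predicates altogether. ∎

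**5.5 Theorem.** There is a constant $m$ such that, for all large $n$, some positive 5-database has $\Omega(2^n/n^{m/2})$ minimal answers.

**Proof.** Modify the outermost register so that it also holds a number $\theta$ and requires $N>\theta$. This adds $O(\log b)$ bits, which the estimates above allow. The value of $\theta$ is prescribed by checking rules of the form $\beta^\epsilon\to\mathrm{FALSE}$. Thus the workspace, the wiring and reliability do not depend on that value. Add a symbol START of constant width $w_0$, with a choice rule that starts this register.

By Lemma 5.4(d), we can choose a constant $m$ such that, for any fixed $w_0$ and large $b$, the workspace has at most $(m-1)b$ predicates. Then choose $w_0$ with $me^{-\delta w_0/4}\le1/8$.

Let $X$ consist of $m$ blocks $X_j$ of equal size $b$, leaving a sufficiently large but bounded number of control predicates. For each $j$, take the expansion of a counter with inputs $X_j$, threshold $\theta_j$ and workspace inside $X-X_j$. Add a control predicate $g_j$ to the antecedents of all its rules, which then have length at most five.

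Add also the rules $g_j\wedge c_k\to z_{j,k}$ for $k\le w_0$, where the $c_k$ are control predicates and the $z_{j,k}$ form the START bundle of counter $j$. The control condition says that exactly one $g_j$ and exactly one $c_k$ are true. This defines $T_\theta$.

With probability at least $3/4$, all the counters are good and all the START symbols are reliable. By Chebyshev's inequality, with probability at least $3/4$ every $|X_j-\mathcal A|$ is within $\sqrt{mb}$ of $b/2$. Fix a wiring for which both statements hold for at least half of all $\mathcal A$. For such an $\mathcal A$, put $\theta_j=|X_j-\mathcal A|$. Only $O(n^{m/2})$ vectors $\theta$ arise.

A model avoiding $\mathcal A$ would start some counter $j$. By Lemmas 5.2(a) and 5.4(a), it would contain more than $\theta_j$ elements of $X_j-\mathcal A$, which is impossible.

Now let $a\in\mathcal A\cap X_j$. Apply Lemmas 5.4(b) and 5.2(b) to counter $j$, with $I=(X_j-\mathcal A)\cup\{a\}$ and with START true. Select $g_j$, and select a $c_k$ for which $z_{j,k}$ is live. Every rule of the other counters has a false antecedent, so we obtain a model avoiding $\mathcal A-\{a\}$.

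Hence $\mathcal A$ is critical for $T_\theta$, and Lemma 3.2 applies. ∎

**5.6 Theorem.** There is a constant $t_0$ such that, for all large $n$, some positive $t_0$-database has $\Omega(2^n/n)$ minimal answers.

**Proof.** Change the counters with $b'\le b_0$ inputs so that their registers hold only the claim. Exclude claims exceeding $b'$ by checking rules. For each $1\le N\le b'$ and each set $Z$ of $b'-N+1$ inputs, add the checking rule whose antecedents spell $N$ and whose consequent is $\bigvee Z$.

These rules say precisely that at least $N$ inputs are true, so Lemma 5.4(a)–(c) still holds. Their length is bounded in terms of $b_0$.

Such a counter has $b'\ge\sqrt{b_0}/2$ inputs, and now uses $O(\log^2b')\le b'/4$ workspace predicates when $b_0$ is large. By Lemma 5.4(d), the whole workspace has size at most $b/2+O(1)$. We may therefore take $m=2$ in the preceding proof. ∎

## §6. Consequences containing negative literals

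Answers that are disjunctions of literals are mentioned in [Jo03, §9]. Here we count their classical counterparts. A *prime implicate* of a clause set is a minimal non-tautological clause that it entails. For these, the changes at lengths four and five do not occur.

**6.1 Theorem.** Fix $t\ge3$. The maximum number of prime implicates of a set of clauses of length at most $t$ over $n$ predicates lies between $3^{n-O(\sqrt{n\log n})}$ and $3^{n-\Omega(\sqrt n)}$.

**Proof.** Identify a clause with the partial assignment $\rho$ that falsifies its literals. The clause is a prime implicate iff no model extends $\rho$ and, for each assigned predicate $a$, some model contradicts $\rho$ only at $a$.

For the lower bound, use $m$ equal blocks as in Theorem 3.4, with $b=\Theta(\sqrt{n\log n})$ divisible by 3 and $mb=n-O(b)$. Take the clauses $g_j\wedge u_i\to x_{j,i}$ and $g_j\wedge x_{j,i}\to u_i$. Require that exactly one $g_j$ is true and that $\sum_iu_i\notin[b/3,2b/3]$. This is the symmetric function underlying the lower bound in [Ch78].

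Let $\rho$ make $b/3$ predicates true and $b/3$ false in each block, and assign nothing else. Then $\rho$ gives a prime implicate. There are at least $(3^b/(b+1)^2)^m=3^{n-O(b)}$ such assignments.

For the upper bound, choose $\rho$ uniformly from the $3^n$ partial assignments, and put $D=\lceil\sqrt n\rceil$. Starting from the empty assignment, perform $t$ rounds of branching. Suppose that before a round there are at most $2^s$ assignments, each on at most $s$ predicates. Choose $E=O(s+D)$ with
$$2^sE(1-3^{-t})^{E-1}\le2^{-D}.$$
Discard $\tau$ if $\Phi|\tau$ has $E$ disjoint non-empty clauses. Otherwise extend $\tau$ in all ways to the predicates of a maximal disjoint family, dropping the extensions that falsify a clause. Each round shortens every remaining clause. The assignments that survive all $t$ rounds therefore satisfy every clause of $\Phi$, and each has size at most $k=O(D)$.

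Suppose that a model agrees with a discarded $\tau$ and contradicts $\rho$ at only one predicate. Then $\rho$ falsifies at most one of the $E$ disjoint clauses. By the choice of $E$, this happens for some discarded $\tau$ with probability at most $t2^{-D}$. Outside this event, if $\rho$ gives a prime implicate, then it contradicts every survivor, and each assigned predicate is its only point of conflict with some survivor.

Now repeat the proof of Lemma 2.1 with three values for each predicate. The value of a predicate is forced when it comes last in a survivor that has not yet been contradicted. This shows that the $\rho$ just described which assign at least $n/2$ predicates have total probability at most $3^{-n/(2k)}$. Those assigning fewer have probability $e^{-\Omega(n)}$. ∎

## §7. Conclusions and open questions

For every fixed rule length we have determined $d_t(n)$ up to a polylogarithmic factor, and up to a constant factor unless $t$ is 3 or 4. To this accuracy, negation does not increase the maximum number of minimal answers. Indeed, Section 2 applies to any semantics that selects some of the minimal models. The following questions remain.

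**1.** Are the logarithmic factors for $t=3$ and $t=4$ needed? For depth-three circuits computing majority, the corresponding factor $\sqrt{\log n}$ has recently been removed [Le26].

**2.** The constant $m$ in Theorem 5.5 is very large. What is the right power of $n$ for $t=5$? Does any fixed length attain Sperner's bound up to a constant factor?

**3.** The databases of Sections 4 and 5 are obtained by random choices. Can they be constructed deterministically in polynomial time?
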